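\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\biboptions{comma,round,authoryear}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathbb R}

\begin{document}
\begin{frontmatter}
\title{\textbf{Distributions with a Common Vector-Valued Bivariate Lorenz Surface: Characterizations and Applications}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Lorenz curve determines a distribution up to scale. We ask how much of this property survives for the vector-valued bivariate Lorenz surface (VBLS) of Shifna and Sunoj. We consider positive random vectors with finite means and absolutely continuous marginals, whose conditional distributions given exceedances have intervals as supports. No joint density and no further smoothness is assumed. We prove that the number of such distributions with a given VBLS, counted up to scale, is one, two or the cardinality of the continuum, and that each case occurs. Any three of them belong to an explicit family of additive type or of maximum type. Distributions with a common VBLS are totally ordered by concordance, so the VBLS and Spearman's rho always determine the distribution up to scale. Surfaces shared by exactly two distributions arise from regular polygons. For Pareto marginals with an extreme-value survival copula, these polygonal laws, independence and comonotonicity are the only cases of non-identification. The polygonal laws have singular components, and we do not decide whether two absolutely continuous laws outside the additive families can share a VBLS.
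\end{abstract}
\end{frontmatter}

\section{Introduction}

The curve of \citet{lorenz} records the share of a total that is held by each lower fraction of a population. For a positive random variable with quantile function $Q$ and finite mean $\mu$, it takes the form \citep{gastwirth}
\[
L(u)=\frac1\mu\int_0^uQ(r)\,dr,\qquad 0\le u\le1.
\]
Since $Q=\mu L'$ almost everywhere, the curve forgets the unit of measurement and nothing else. Every scale-free index of inequality is therefore a functional of $L$.

Extensions to several attributes have been proposed by \citet{taguchi}, \citet{arnold}, \citet{koshevoy} and \citet{fan}, among others, and a basic question about each is whether it retains this property. The Lorenz zonoid of \citet{koshevoy} does. Building on the bivariate quantile functions of \citet{vineshkumar}, \citet{shifnaA} introduced the vector-valued bivariate Lorenz surface (VBLS). It consists of the Lorenz curves of each attribute in the subpopulations where the other attribute exceeds a given quantile. Their Theorem 5.1 recovers the joint distribution from the VBLS together with two conditional mean functions. These functions restore all the scales that the Lorenz curves discard, so the theorem does not say what the surface itself determines. Something can be lost: by their Example 2.3 and Theorem 3.2, a dependent bivariate Lomax vector has the VBLS of an independent one.

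At first sight an arbitrary function is lost, because every subpopulation has its own unknown scale. The present study shows that the loss is much smaller. We assume finite means, absolutely continuous marginals, and conditional distributions without gaps in their supports. Under these assumptions at most one real number is lost, and outside two explicit types of family at most two distributions, up to scale, share a VBLS (Theorem \ref{main}). After power transformations of the two variables, the survival functions in these families are
\[
\psi(\xi+\eta+\theta\xi\eta)\qquad\text{and, above a common threshold,}\qquad \psi(\max\{\xi,\eta,\theta\xi\eta\}),
\]
and $\theta$ is the parameter that the VBLS does not see. The bound two cannot be lowered (Theorem \ref{two}). We do not list all surfaces shared by exactly two distributions, but we do so within two nonparametric models.

The proof rests on the observation that two survival functions with a common VBLS differ, on the logarithmic scale, both by a horizontal shear and by a vertical shear. Shears preserve area, and this forces the level curves of three such functions to form closed hexagons. Several ingredients have a history. Compositions of two shears with invariant curves go back to \citet{mcmillan}, and piecewise linear examples are studied by \citet{lagarias} and \citet{zolkin}. The closure property is the Thomsen condition of web geometry \citep{blaschke}. The smooth solutions of the resulting local system were classified, in another context, by \citet{adler}. Our unknown functions are not assumed smooth or monotone, and we solve the system directly, using the characterization argument of regular variation \citep{bingham} and a form of the principle that measurable solutions are continuous \citep{jarai}. The additive families contain the exponential law of \citet{gumbel}, the Schur-constant laws \citep{nair} and models familiar from conditional specification \citep{acs}.

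Section 2 recalls the VBLS and presents the examples. Section 3 studies two distributions with a common VBLS, and Section 4 studies three. The main characterizations are given in Section 5. Section 6 applies them to Pareto and Weibull models.

\section{Vector-valued bivariate Lorenz surface and Lorenz classes}

Let $(X_1,X_2)$ have positive components, finite means, joint survival function $\bar F$ and marginal quantile functions $Q_1,Q_2$. For $u_2\in[0,1)$, let $Q_{12}(\cdot,u_2)$ and $\mu_{12}(u_2)$ be the quantile function and the mean of $X_1$ given $X_2>Q_2(u_2)$, where $u_2=0$ means no conditioning. Define $Q_{21}$ and $\mu_{21}$ by interchanging the components.

\begin{defi}[\citealp{shifnaA}]
The VBLS of $(X_1,X_2)$ is $\mathbf L=(L_{12},L_{21})$, where
\[
L_{12}(u_1,u_2)=\frac{\int_0^{u_1}Q_{12}(r,u_2)\,dr}{\mu_{12}(u_2)},\qquad
L_{21}(u_1,u_2)=\frac{\int_0^{u_2}Q_{21}(u_1,r)\,dr}{\mu_{21}(u_1)}.
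\]
\end{defi}

\begin{defi}
Let $\PP$ be the set of distributions on $(0,\infty)^2$ such that
\begin{enumerate}[(i)]
\item both marginals are absolutely continuous with finite means;
\item for $i\ne j$ and every $x\ge0$ with $P(X_j>x)>0$, the support of $X_i$ given $X_j>x$ is an interval.
\end{enumerate}
The \emph{Lorenz class} of a member of $\PP$ is the set of all members of $\PP$ with the same VBLS and the same two marginal means.
\end{defi}

Condition (ii) holds, for instance, when the joint density is positive on a convex set and zero outside it. The VBLS is unchanged when either component is multiplied by a positive constant. Hence the size of a Lorenz class is the number of distributions in $\PP$ with that VBLS, counted up to scale.

In the first two examples,
\[
\xi=(x_1/d_1)^p,\qquad \eta=(x_2/d_2)^q,\qquad d_1,d_2,p,q>0.
\]
The function $\psi$ is absolutely continuous, decreases strictly to zero on an interval ending at $h^*\le\infty$, vanishes afterwards, and gives finite marginal means. We use the standard fact that, for a continuous survival function $\phi$ on $[0,\infty)$, the function $\phi(y_1+y_2)$ is a joint survival function if and only if $\phi$ is convex \citep[Section 4.1]{nelsen}.

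\begin{ex}[\textbf{Additive family}]\label{exA}
Let $\psi(0)=1$. For $\theta$ such that $1+\theta h>0$ on $[0,h^*)$, put
\begin{equation}\label{famA}
\bar F_\theta(x_1,x_2)=\psi(\xi+\eta+\theta\xi\eta),\qquad 0\le\xi,\eta<h^*,
\end{equation}
and $\bar F_\theta=0$ otherwise. An \emph{additive family} consists of those $\bar F_\theta$ that are survival functions, with $d_1,d_2,p,q,\psi$ fixed. The argument of $\psi$ is $\eta+(1+\theta\eta)\xi$. So the law of $X_1$ given $X_2>x_2$ depends on $\theta$ only through a scale factor, and the same holds in the other direction. The whole family therefore lies in one Lorenz class.

The map $y(h)=\theta^{-1}\log(1+\theta h)$, with $y(h)=h$ for $\theta=0$, satisfies $y(\xi+\eta+\theta\xi\eta)=y(\xi)+y(\eta)$. Hence \eqref{famA} is a survival function exactly when $\psi$ is a convex function of $y$, that is, when
\begin{equation}\label{admiss}
(1+\theta h)\psi'(h)\ \text{ agrees a.e. on }(0,h^*)\text{ with a non-decreasing function}.
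\end{equation}
The admissible values of $\theta$ thus form an interval. The choices $\psi(h)=e^{-h}$ and $\psi(h)=(1+h)^{-c}$, with $p=q=1$, give the Gumbel and Lomax laws.
\end{ex}

\begin{ex}[\textbf{Maximum family}]\label{exM}
Suppose that the events $\{X_1>d_1\}$ and $\{X_2>d_2\}$ coincide almost surely and have probability $\psi(1)>0$. Keep the distribution outside this event fixed, and put
\begin{equation}\label{famM}
\bar F_\theta(x_1,x_2)=\psi(\max\{\xi,\eta,\theta\xi\eta\}),\qquad \xi,\eta\ge1,\quad 0\le\theta\le1.
\end{equation}
A \emph{maximum family} consists of those $\bar F_\theta$ that define members of $\PP$. For $\eta\ge1$ and every $\xi>0$ we have $\bar F_\theta=\psi(\max\{\eta,\xi\max(1,\theta\eta)\})$, while for $\eta<1$ the value does not depend on $\theta$. Again $\theta$ only rescales the conditional distributions, and the family lies in one Lorenz class.

Formula \eqref{famM} puts the mass $-d\psi$ on the curve $1\le\xi=\eta<1/\theta$, and it equals $\psi(\theta\xi\eta)$ for $\xi,\eta\ge1/\theta$. It defines a distribution exactly when $\psi(e^r)$ is convex for $r\ge-\log\theta$. The admissible values of $\theta$ again form an interval.
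\end{ex}

Call $N:[0,\infty)^2\to\RR$ a \emph{dependence function} if it is convex, homogeneous of degree one, and satisfies $\max(s,t)\le N(s,t)\le s+t$. Then $e^{-N}$ is a survival function with standard exponential marginals, and its survival copula is the general extreme-value copula (\citealp{pickands}; \citealp[Section 3.3.4]{nelsen}). A dependence function is non-decreasing and convex in each variable, so it increases strictly once it has started to increase. Hence, for $p,q>1$, the bivariate Pareto law
\begin{equation}\label{pareto}
\bar F(x_1,x_2)=\exp\{-N(p\log x_1,q\log x_2)\},\qquad x_1,x_2\ge1,
\end{equation}
belongs to $\PP$.

\begin{ex}[\textbf{Polygonal pairs}]\label{exP}
Fix $n\ge1$, and put
\[
\omega=\frac{\pi}{4n+2},\qquad \kappa=2\sin\omega,\qquad
w_j=\frac{\sin 2j\omega}{\sin 2n\omega},\quad 0\le j\le n+1.
\]
Then $0=w_0<w_1<\dots<w_n=w_{n+1}=1$. Since $\cos(2j+1)\omega=\sin2(n-j)\omega$, we have
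\begin{equation}\label{rec}
w_{j+1}=w_j+\kappa w_{n-j},\qquad 0\le j\le n.
\end{equation}
Define, with indices $i,j\ge0$,
\[
N_n(s,t)=\max_{i+j=n}(w_is+w_jt),\qquad
\widetilde N_n(s,t)=\max_{i+j=n+1}(w_is+w_jt).
\]
Both are dependence functions, and both formulas give the value $t$ when $s\le0\le t$. By \eqref{rec}, for $t\ge0$ and all real $s$,
\[
N_n(s+\kappa t,t)=\max_{i+j=n}(w_is+w_{j+1}t)=\widetilde N_n(s,t),
\]
because the one missing term, $s$, is at most $w_ns+w_1t$. The same holds with $s$ and $t$ interchanged. So the conditional distributions of the two laws \eqref{pareto} differ only by scale factors, and these two distinct laws have the same VBLS.

For $n=1$ they are the comonotone and the independent Pareto laws. For $n=2$ we have $w_1=(\sqrt5-1)/2$ and
\[
N_2=\max\{s,\ t,\ w_1(s+t)\},\qquad \widetilde N_2=\max(s,t)+w_1\min(s,t).
\]
The second is a common shock model of \citet{marshall}. The two laws have Spearman correlations of about $0.91$ and $0.32$.
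\end{ex}

\section{Properties of Lorenz classes}

From now on a member of $\PP$ is represented by
\[
S(s,t)=P(X_1>e^s,\,X_2>e^t),\qquad M_1(s)=S(s,-\infty),\quad M_2(t)=S(-\infty,t).
\]
Let $\bar s=\sup\{s:M_1(s)>0\}$ and $\bar t=\sup\{t:M_2(t)>0\}$. For $0<c<1$, let $s_c$ and $t_c$ be the unique points with $M_1(s_c)=M_2(t_c)=c$. Condition (ii) in the definition of $\PP$ says that
\begin{equation}\label{nogap}
s\ne s',\quad S(s,t)=S(s',t)\quad\Longrightarrow\quad S(s,t)\in\{0,M_2(t)\},
\end{equation}
and likewise in the second variable.

\begin{thm}\label{shear}
Two members $S,R$ of $\PP$ lie in the same Lorenz class if and only if they have the same marginals and there are functions $\alpha,\beta$ such that
\begin{equation}\label{eqshear}
\begin{aligned}
R(s,t)&=S(s+\alpha(t),t),&& s\in\RR,\ t<\bar t,\\
R(s,t)&=S(s,t+\beta(s)),&& s<\bar s,\ t\in\RR.
\end{aligned}
\end{equation}
These functions are unique and locally absolutely continuous, and they tend to zero at $-\infty$.
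\end{thm}

\begin{proof}
Two distributions have the same Lorenz curve exactly when they differ by a scale factor. Applied without conditioning, this shows that members of a Lorenz class have the same marginals. The event $\{X_2>e^t\}$ is almost surely the conditioning event for $u_2=1-M_2(t)$. So, given equal marginals, equality of the components $L_{12}$ is equivalent to the first line of \eqref{eqshear}, and necessarily
\[
e^{\alpha(t)}=\frac{E_S[X_1;\,X_2>e^t]}{E_R[X_1;\,X_2>e^t]}.
\]
Both expectations are positive for $t<\bar t$. They are absolutely continuous in $t$ because $X_2$ has a density, and they tend to the common mean of $X_1$ as $t\to-\infty$. The argument for $\beta$ is the same.
\end{proof}

We call $\alpha,\beta$ the \emph{shear functions} of $(S,R)$. The form of \eqref{eqshear} is preserved by increasing affine changes of $s$ and of $t$.

\begin{thm}\label{order}
Let $S\ne R$ lie in one Lorenz class. After interchanging them if necessary, $S\ge R$, and there is $c_0\in(0,1]$ such that the following holds for
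\[
\sigma=\sup\{s:M_1(s)\ge c_0\},\qquad \tau=\sup\{t:M_2(t)\ge c_0\},
\]
where $\sup\emptyset=-\infty$.
\begin{enumerate}[(i)]
\item $\alpha=0$ on $(-\infty,\tau]$ and $\alpha>0$ on $(\tau,\bar t)$; $\beta=0$ on $(-\infty,\sigma]$ and $\beta>0$ on $(\sigma,\bar s)$.
\item $S(\sigma,\tau)=R(\sigma,\tau)=c_0$. Thus the events $\{X_1>e^\sigma\}$ and $\{X_2>e^\tau\}$ coincide almost surely under both laws.
\item For $\sigma<s<\bar s$ and real $t$,
\[
R(s,t)=M_1(s)\iff t\le\tau,\qquad S(s,t)=M_1(s)\iff t\le\tau+\beta(s).
\]
The same holds with the two variables interchanged.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly $\alpha=0$ where $M_2=1$, and $\beta=0$ where $M_1=1$. The sets $Z_1=\{c:\beta(s_c)=0\}$ and $Z_2=\{c:\alpha(t_c)=0\}$ are closed in $(0,1)$. If $\beta(s)=0$, then $S(s+\alpha(t),t)=S(s,t)$. By \eqref{nogap},
\begin{equation}\label{zero}
\beta(s)=0,\quad\alpha(t)\ne0\quad\Longrightarrow\quad S(s,t)\in\{0,M_2(t)\}.
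\end{equation}
Let $c_0$ be the infimum of those $c\in(0,1]$ for which $[c,1)\subset Z_1\cap Z_2$. Since $S\ne R$, we have $c_0>0$.

Part (ii) is trivial if $c_0=1$. Otherwise there are $c_n\uparrow c_0$ outside one of the two sets, say $Z_2$. By \eqref{zero}, $S(s,t_{c_n})\in\{0,c_n\}$ for all $s\le\sigma$. This function of $s$ is continuous and tends to $c_n$ at $-\infty$, so $S(\sigma,t_{c_n})=c_n$. In the limit $S(\sigma,\tau)=c_0$, and $R(\sigma,\tau)$ is the same because $\alpha(\tau)=0$.

By (ii), $S(s_c,t_{c'})\ge c+c'-c_0$ for $c,c'<c_0$. Suppose that some $c<c_0$ lies in $Z_1$. For every $c'$ slightly below $c_0$ we have $0<S(s_c,t_{c'})\le c<c'$, so $c'\in Z_2$ by \eqref{zero}. The symmetric argument then puts all levels slightly below $c_0$ in $Z_1$, contrary to the definition of $c_0$. The same reasoning applies to $Z_2$. Thus $\alpha$ has constant sign on $(\tau,\bar t)$, and $\beta$ has constant sign on $(\sigma,\bar s)$. We may assume that $\alpha\ge0$, so that $S\ge R$. If $\beta\le0$, we would also have $R\ge S$. This proves (i).

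Let $\sigma<s<\bar s$. If $t\le\tau$, then $R(s,t)=M_1(s)$ by (ii). If $\tau<t<\bar t$, then $R(s,t)\le M_1(s+\alpha(t))<M_1(s)$, and $R(s,t)=0$ for $t\ge\bar t$. Finally $S(s,t)=R(s,t-\beta(s))$, which proves (iii).
\end{proof}

We call $c_0$ the \emph{splitting level} of the pair and $(\sigma,\tau)$ its \emph{corner}. A first consequence is that one number can replace the two conditional mean functions in Theorem 5.1 of \citet{shifnaA}.

\begin{thm}\label{rho}
\begin{enumerate}[(i)]
\item Two members of $\PP$ with the same VBLS and the same Spearman's rho coincide up to scale.
\item Two members of $\PP$ with the same VBLS coincide up to scale if both supports are products of intervals and one component is bounded away from zero.
\end{enumerate}
\end{thm}

\begin{proof}
Rescale so that the means agree, and suppose that the laws differ. By Theorem \ref{order}, their copulas are ordered and distinct. Spearman's rho equals $12\iint C-3$ for the copula $C$, so the two values differ. For (ii), let $X_2$ be bounded away from zero. Then $\tau$ is finite and is at least the lower endpoint of $\log X_2$. By Theorem \ref{order}(iii), the larger law gives no mass to $\{\log X_1>s,\ \log X_2\le\tau+\beta(s)\}$ for $\sigma<s<\bar s$. As $\beta(s)>0$, its support is not a product of intervals.
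\end{proof}

\section{Three distributions with a common VBLS}

Throughout this section $S_1,S_2,S_3$ are distinct members of one Lorenz class. By Theorem \ref{order} we may assume that $S_1\ge S_2\ge S_3$. Let $(\alpha_+,\beta_+)$, $(\alpha_-,\beta_-)$ and $(\alpha_0,\beta_0)$ be the shear functions of $(S_1,S_2)$, $(S_2,S_3)$ and $(S_1,S_3)$. By uniqueness,
\begin{equation}\label{sum}
\alpha_0=\alpha_++\alpha_-,\qquad \beta_0=\beta_++\beta_-.
\end{equation}
Let $c_\pm$ and $(\sigma_\pm,\tau_\pm)$ be the splitting levels and corners of the first two pairs.

\begin{thm}\label{maxcase}
If $c_+\ne c_-$, then $S_1,S_2,S_3$ belong to one maximum family.
\end{thm}

\begin{proof}
If $c_+>c_-$, then $\sigma_->\sigma_+$ and $\tau_->\tau_+$. Theorem \ref{order}(iii) for $(S_1,S_2)$ gives $S_2(\sigma_-,\tau_-)<c_-$, which contradicts Theorem \ref{order}(ii) for $(S_2,S_3)$. Hence $c_+<c_-$, and $\sigma_+,\tau_+$ are finite. Applying Theorem \ref{order}(iii) to $S_2$ in both pairs, we get
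\[
\tau_-+\beta_-(s)=\tau_+\quad(\sigma_+<s<\bar s),\qquad
\sigma_-+\alpha_-(t)=\sigma_+\quad(\tau_+<t<\bar t).
\]
So $\sigma_-$ and $\tau_-$ are finite as well. After affine changes of $s$ and $t$, the corners are $(\sigma_-,\tau_-)=(0,0)$ and $(\sigma_+,\tau_+)=(1,1)$. Then $\alpha_-$ and $\beta_-$ equal one for arguments at least one. We extend them by this value beyond $\bar t$ and $\bar s$, where \eqref{eqshear} holds trivially.

We first find $\alpha_-$ and $\beta_-$ on $[0,1]$. For $t<1$, the only solution of $S_2(s,t)=c_+$ is $s=1$, by \eqref{nogap}. Hence $S_3(s,t)=c_+$ exactly when $s=1-\alpha_-(t)$. Likewise, for $s<1$, it holds exactly when $t=1-\beta_-(s)$. It follows that $1-\alpha_-$ and $1-\beta_-$ are mutually inverse homeomorphisms of $(0,1)$. Near any point $(1-\alpha_-(t),t)$ with $0<t<1$, we have $t<\beta_-(s+\alpha_-(t))$ and $s<\alpha_-(t+\beta_-(s))$. There Theorem \ref{order}(iii) gives
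\[
M_1(s+\alpha_-(t))=S_3(s,t)=M_2(t+\beta_-(s)).
\]
With $r=\alpha_-(t)$, this is the Pexider equation $(M_2^{-1}\circ M_1)(s+r)=\beta_-(s)+\alpha_-^{-1}(r)$. Its continuous solutions on an open rectangle are affine. Thus $\alpha_-$ and $\beta_-$ are locally affine on $(0,1)$, and so both are the identity on $[0,1]$.

Write $\phi=M_1$ and let $s\ge0$. For $0\le t\le1$ we get $S_3(s,t)=S_2(s+t,t)=\phi(s+t)$. For $t\ge1$ we get $S_3(s,t)=S_2(s+1,t)=S_3(s+1,t-1)$. Hence $S_3(s,t)=\phi(s+t)$ for all $s,t\ge0$, and $\bar s=\bar t$. By Theorem \ref{order}(ii) and \eqref{eqshear}, for $0\le s,t<\bar s$,
\begin{equation}\label{trop}
S_1(s,t)=\phi\big(\max\{t,\,s+t-\alpha_0(t)\}\big)=\phi\big(\max\{s,\,s+t-\beta_0(s)\}\big).
\end{equation}
If $\alpha_0(t)>t$, then taking $s$ slightly larger than $t$ in \eqref{trop} gives $\phi(t)\le\phi(s)$, which is false. If $\alpha_0(t_0)<t_0$, take $s$ slightly larger than $\alpha_0(t_0)$. For $t$ near $t_0$, the middle term of \eqref{trop} is $\phi(s+t-\alpha_0(t))\in(0,\phi(s))$, and therefore $\alpha_0(t)=\beta_0(s)$. So $\alpha_0$ is locally constant wherever $\alpha_0(t)<t$. By continuity, $\alpha_0(t)=\min(t,k_1)$ on $[0,\bar t)$ for some $k_1\le\infty$.

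With $k_2=1$ and $k_3=0$, we conclude that
\[
S_i(s,t)=\phi(\max\{s,\,t,\,s+t-k_i\}),\qquad s,t\ge0.
\]
The three functions agree outside this quadrant. This is \eqref{famM} with $\xi=e^s$, $\eta=e^t$, $\psi=\phi\circ\log$ and $\theta=e^{-k_i}$.
\end{proof}

For the rest of the section let $c_+=c_-$, with common corner $(\sigma,\tau)$. Applying Theorem \ref{order}(iii) to $S_2$ in both pairs gives $\tau=\tau+\beta_-(s)$ for $\sigma<s<\bar s$. Hence $\tau=-\infty$, and similarly $\sigma=-\infty$. All six shear functions are then positive, and $S_i<\min(M_1,M_2)$ on the open set $D_i=\{S_i>0\}$. By \eqref{nogap}, the level set $\{S_i=c\}$, $0<c<1$, is the graph of a decreasing homeomorphism
\[
\ell_{i,c}:(-\infty,s_c)\to(-\infty,t_c),
\]
and $\ell_{i,c}(s)$ is jointly continuous in $(s,c)$. The shears in \eqref{eqshear} are homeomorphisms between the sets $D_i$ that preserve both area and level.

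\begin{thm}\label{hexagon}
Let $c_+=c_-$. Every point $(s^0,t^-)\in D_3$ determines numbers $s^-<s^0<s^+$ and $t^-<t^0<t^+$ such that
\begin{equation}\label{levels}
\begin{aligned}
S_3(s^0,t^-)&=S_2(s^+,t^-)=S_1(s^+,t^0)\\
&=S_3(s^-,t^0)=S_2(s^-,t^+)=S_1(s^0,t^+).
\end{aligned}
\end{equation}
They satisfy
\begin{equation}\label{hex}
\begin{aligned}
s^+-s^0&=\alpha_-(t^-),&\quad s^0-s^-&=\alpha_+(t^+),&\quad s^+-s^-&=\alpha_0(t^0),\\
t^+-t^0&=\beta_-(s^-),& t^0-t^-&=\beta_+(s^+),& t^+-t^-&=\beta_0(s^0).
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
The map $(s,t)\mapsto(s,S_2(s,t))$ is a homeomorphism from $D_2$ onto $\Omega=\{(s,c):0<c<1,\ s<s_c\}$. Let $\nu$ be the image of Lebesgue measure. It is finite on compact sets and positive on non-empty open sets. For $i=1,3$, put
\[
T_i(s,c)=\big(\ell_{2,c}^{-1}\ell_{i,c}(s),\,c\big).
\]
In the coordinates $(s,t)$ this is a vertical shear from $D_2$ to $D_i$ followed by a horizontal shear back to $D_2$. So $T_i$ is a homeomorphism of $\Omega$ that preserves $\nu$, and it is increasing in $s$.

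We claim that $T_1T_3=T_3T_1$. Let $I\subset(0,1)$ be a compact interval. For continuous functions $\gamma,\gamma'$ on $I$ with values $\gamma(c),\gamma'(c)<s_c$, define the signed area
\[
[\gamma,\gamma']=\int_{\{c\in I\}}\big(1\{s<\gamma'(c)\}-1\{s<\gamma(c)\}\big)\,d\nu(s,c).
\]
The maps $T_i$ act on such functions through their graphs. We have $[\gamma,\gamma']+[\gamma',\gamma'']=[\gamma,\gamma'']$ and $[T_i\gamma,T_i\gamma']=[\gamma,\gamma']$. Therefore
\[
\begin{aligned}
[T_1T_3\gamma,T_3T_1\gamma]
&=[T_1T_3\gamma,T_1\gamma]+[T_1\gamma,T_3\gamma]+[T_3\gamma,T_3T_1\gamma]\\
&=[T_3\gamma,\gamma]+[T_1\gamma,T_3\gamma]+[\gamma,T_1\gamma]=0.
\end{aligned}
\]
Suppose that $T_1T_3$ and $T_3T_1$ differ at $(s,c)$. Take $\gamma\equiv s$ on a small interval $I$ around $c$. Then one of the two images lies strictly to the left of the other, and the signed area between them is not zero. This proves the claim.

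Now let $c=S_3(s^0,t^-)$, and put $t^+=\ell_{1,c}(s^0)$, $s^+=\ell_{2,c}^{-1}(t^-)$ and $s^-=\ell_{2,c}^{-1}(t^+)$. The claim at $(s^0,c)$ says that $\ell_{1,c}(s^+)=\ell_{3,c}(s^-)$. Calling this number $t^0$ gives \eqref{levels}. Equations \eqref{hex} follow from \eqref{eqshear}.
\end{proof}

We call the six points in \eqref{levels} a \emph{hexagon}. Any one vertex determines it, and the passage from one vertex to another is an area-preserving homeomorphism between the corresponding sets $D_i$. The system \eqref{hex} is symmetric under the interchange of $(s,\alpha)$ and $(t,\beta)$. Writing $(s,t)$ for $(s^0,t^-)$, it gives
\begin{equation}\label{fe}
\beta_0(s)=\beta_+(s^+)+\beta_-(s^-),\qquad
s^+=s+\alpha_-(t),\quad s^-=s-\alpha_+(t+\beta_0(s)).
\end{equation}
For fixed $s<\bar s$ this holds for all sufficiently negative $t$, and $s^\pm\to s$ as $t\to-\infty$, locally uniformly in $s$.

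\begin{thm}\label{regular}
Let $c_+=c_-$. There are constants $K>0$ and $p,q\ge0$, and functions $U(s)$ and $V(t)$, such that
\begin{equation}\label{UV}
\begin{aligned}
U&=\int_0^{\beta_-}e^{qr}\,dr=\frac1K\int_0^{\beta_+}e^{-qr}\,dr,\\
V&=\int_0^{\alpha_-}e^{pr}\,dr=\frac1K\int_0^{\alpha_+}e^{-pr}\,dr.
\end{aligned}
\end{equation}
The six shear functions, $U$ and $V$ have continuous positive derivatives.
\end{thm}

\begin{proof}
\emph{Step 1: the identities \eqref{UV}.} By \eqref{sum} and \eqref{fe},
\begin{equation}\label{incr}
\beta_+(s^+)-\beta_+(s)=\beta_-(s)-\beta_-(s^-).
\end{equation}
If $\beta_+$ and $\beta_-$ are differentiable at $s$, then as $t\to-\infty$,
\begin{equation}\label{asym}
\big(\beta_+'(s)+o(1)\big)\alpha_-(t)=\big(\beta_-'(s)+o(1)\big)\alpha_+(t+\beta_0(s)).
\end{equation}
Let $k(\lambda)=\lim_{t\to-\infty}\alpha_+(t+\lambda)/\alpha_-(t)\in[0,\infty]$ whenever the limit exists. Unless both derivatives vanish at $s$, the limit $k(\beta_0(s))$ exists. It equals $\beta_+'(s)/\beta_-'(s)$ if $\beta_-'(s)\ne0$, and $\infty$ otherwise.

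The function $k$ is non-decreasing on its domain. Otherwise there is $\delta>0$ with $\alpha_+(t-\delta)>\alpha_+(t)>0$ for all sufficiently negative $t$, which contradicts $\alpha_+(-\infty)=0$. Next, $k(\lambda)\ne0$ for $\lambda>0$. Otherwise $\beta_+'=0$ almost everywhere on $\{\beta_0<\lambda\}$, so $\beta_+$ would vanish near $-\infty$.

The set $E$ where both derivatives exist and $\beta_-'\ne0$ has positive measure. On it, $0<k(\beta_0)<\infty$ and $\beta_0'=(1+k(\beta_0))\beta_-'\ne0$. Hence $\beta_0(E)$ is not a null set, and the Borel set $\Lambda=\{0<k<\infty\}$ has positive measure. The numbers $\delta$ for which $\alpha_+(t+\delta)/\alpha_+(t)$ has a finite positive limit form a group containing $\Lambda-\Lambda$. By Steinhaus's theorem this group is $\RR$. The limit is measurable and multiplicative in $\delta$, so it equals $e^{q\delta}$ \citep[cf.][Theorem 1.4.1]{bingham}. Thus $k(\lambda)=Ke^{q\lambda}$ for all $\lambda$, with $K>0$ and $q\ge0$.

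Now \eqref{asym} gives $e^{-q\beta_+}\beta_+'=Ke^{q\beta_-}\beta_-'$ almost everywhere. Integration from $-\infty$ gives the first line of \eqref{UV}. By symmetry the second line holds with the constant $\lim_{s\to-\infty}\beta_+(s)/\beta_-(s)$, and this limit is $K$ by the first line. In particular, $\beta_+$, $\beta_-$ and $\beta_0$ are smooth functions of $U$ with positive derivatives, and the same holds for the functions $\alpha$ and $V$.

\emph{Step 2: monotonicity.} By \eqref{incr}, the differences $U(s^+)-U(s)$ and $U(s)-U(s^-)$ have the same sign. Suppose that $U(s')\ge U(s'')$ for some $s'<s''<\bar s$. Since $U>0$ and $U(-\infty)=0$, there is a leftmost maximum point $s$ of $U$ on $(-\infty,s'']$, and $s<s''$. For very negative $t$ the first difference is at most zero and the second is positive, a contradiction. So $U$, and by symmetry $V$, is strictly increasing.

\emph{Step 3: differentiability.} For $\epsilon\in\{-,0,+\}$ put $a_\epsilon=\alpha_\epsilon'(t^\epsilon)$ and $b_\epsilon=\beta_\epsilon'(s^\epsilon)$. Since the maps between vertices preserve area, these derivatives all exist for almost every $(s,t)\in D_3$. They are non-negative. Differentiating \eqref{fe} in $t$ and in $s$ at such a point gives
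\begin{equation}\label{der}
b_+a_-=b_-a_+,\qquad \beta_0'(s)=\frac{b_++b_-}{1+a_-b_+}.
\end{equation}
By Fubini's theorem, almost every $s$ has the property that \eqref{der} holds for almost every $t$ with $(s,t)\in D_3$. If $\beta_0'(s)=0$ for such an $s$, then $b_+=0$ for almost every such $t$. This is impossible, because $t\mapsto\beta_+(s+\alpha_-(t))$ is strictly increasing and locally absolutely continuous. Hence $U'>0$ almost everywhere, and by symmetry $V'>0$ almost everywhere. Inverse images of null sets under $\alpha_\pm$ are therefore null.

Fix a compact rectangle $I\times J\subset D_3$ with non-empty interior. For each $s\in I$, regard
\[
b_+=\beta_+'(s+\alpha_-(t)),\qquad b_-=\beta_-'\big(s-\alpha_+(t+\beta_0(s))\big),\qquad a_-=\alpha_-'(t)
\]
as functions of $t\in J$. They are finite and positive almost everywhere. Translation is jointly continuous for local convergence in measure, and so is composition with a fixed map under which null sets have null inverse images. Hence these three functions, and with them $(b_++b_-)/(1+a_-b_+)$, depend continuously on $s$ for convergence in measure on $J$. For almost every $s$ the last function is the constant $\beta_0'(s)$. A limit in measure of constants is a constant. So for every $s\in I$ it is a positive constant, which depends continuously on $s$. Thus the absolutely continuous function $\beta_0$ has a continuous positive derivative. The remaining assertions follow from \eqref{UV} and symmetry.
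\end{proof}

\begin{thm}\label{addcase}
If $c_+=c_-$, then $S_1,S_2,S_3$ belong to one additive family.
\end{thm}

\begin{proof}
\emph{Step 1: a conserved quantity.} By \eqref{UV}, $\beta_+'=Ke^{q\beta_+}U'$ and $\beta_-'=e^{-q\beta_-}U'$. With \eqref{hex}, this gives
\[
\frac{b_+}{b_-}=K\,\frac{U'(s^+)}{U'(s^-)}\,e^{q(t^+-t^-)},\qquad
\frac{a_+}{a_-}=K\,\frac{V'(t^+)}{V'(t^-)}\,e^{p(s^+-s^-)}.
\]
The two ratios are equal by \eqref{der}. So the continuous functions $f(s)=\log U'(s)-ps$ and $g(t)=\log V'(t)-qt$ satisfy, on every hexagon,
\begin{equation}\label{cons}
f(s^+)+g(t^-)=f(s^-)+g(t^+).
\end{equation}
In particular $g(t+\beta_0(s))-g(t)\to0$ as $t\to-\infty$, locally uniformly in $s$. Since $\beta_0$ is continuous and strictly increasing, it follows that
\begin{equation}\label{slow}
g(t+\delta)-g(t)\to0\quad(t\to-\infty),\quad\text{uniformly for bounded }\delta.
\end{equation}

Start from $(s_0,t_0)\in D_2$, at level $c$. Given $(s_n,t_n)$, take the hexagon with $(s^-,t^+)=(s_n,t_n)$ and put $(s_{n+1},t_{n+1})=(s^+,t^-)$. These points stay on $\{S_2=c\}$, and $\beta_0(s_0)\le t_n-t_{n+1}\le\beta_0(s_c)$. Hence $t_n\to-\infty$ with bounded gaps, and $s_n\to s_c$. By \eqref{cons}, $g(t_n)\to f(s_0)+g(t_0)-f(s_c)$. With \eqref{slow}, this shows that $g$ has this finite limit at $-\infty$. By symmetry $f$ also has a finite limit. Subtracting these limits from $f$ and $g$, we obtain
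\begin{equation}\label{arch}
f(s_c)-f(s)=g(t)\qquad\text{whenever } S_2(s,t)=c\in(0,1).
\end{equation}
Moreover, $e^{-qt}V'(t)$ has a finite positive limit at $-\infty$, while $V(-\infty)=0$. Therefore $q>0$, and $\alpha_-(t)\sim V(t)\sim Ce^{qt}$ for some $C>0$. Similarly $p>0$ and $U'(-\infty)=0$.

\emph{Step 2: a differential equation.} Starting from $(s_0,t_0)=(s,t)\in D_2$, at level $c$, now define
\begin{equation}\label{orbit}
t_{n+1}=t_n-\beta_-(s_n),\qquad s_{n+1}=s_n+\alpha_-(t_{n+1}).
\end{equation}
By \eqref{eqshear} these points also stay on $\{S_2=c\}$. We have $t-n\beta_-(s_c)\le t_n\le t-n\beta_-(s)$, so $s_n\uparrow s_c$ and $s_c-s=\sum_{n\ge1}\alpha_-(t_n)$. Since $\sum_{n\ge1}e^{-qn\beta_-}=1/(qU)$, it follows that
\[
(1+o(1))\frac{V(t)}{qU(s_c)}\le s_c-s\le(1+o(1))\frac{V(t)}{qU(s)}
\]
as $t\to-\infty$, where the error terms depend only on $t$. Write $\pi_t(s)=s_c$. Uniformly for $s$ in a compact interval $[s',s'']\subset(-\infty,\bar s)$, we get $\pi_t(s)-s\to0$ and, using \eqref{arch},
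\[
\int_s^{\pi_t(s)}U=(1+o(1))\frac{V(t)}q,\qquad f(\pi_t(s))-f(s)=g(t).
\]
Iterate $\pi_t$ from $s'$ until it first passes $s''$, and let $m_t$ be the number of steps. Summing gives
\[
\frac{m_tV(t)}q\to\int_{s'}^{s''}U,\qquad m_t\,g(t)\to f(s'')-f(s').
\]
So $qg(t)/V(t)$ has a finite limit, which we write as $-2pq\theta$, and $f'=-2pq\theta U$. By the definition of $f$, this says that $U''=(p-2pq\theta U)U'$. Integration from $-\infty$ gives
\[
U'=pU(1-q\theta U).
\]
Consequently $\xi=qU/(1-q\theta U)$ is a positive multiple of $e^{ps}$, and
\[
qU=\frac{\xi}{1+\theta\xi},\qquad f=-2\log(1+\theta\xi).
\]
By symmetry, $pV=\eta/(1+\theta'\eta)$ and $g=-2\log(1+\theta'\eta)$ for a positive multiple $\eta$ of $e^{qt}$ and some $\theta'$. Then $qg/V\to-2pq\theta'$, and so $\theta'=\theta$.

\emph{Step 3: the survival functions.} By \eqref{UV},
\begin{equation}\label{moebius}
\begin{gathered}
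e^{q\beta_-}=\frac{1+(\theta+1)\xi}{1+\theta\xi},\qquad
e^{p\alpha_-}=\frac{1+(\theta+1)\eta}{1+\theta\eta},\\
e^{-p\alpha_+}=\frac{1+(\theta-K)\eta}{1+\theta\eta},
\end{gathered}
\end{equation}
with positive numerators and denominators. Let $H_\theta=\xi+\eta+\theta\xi\eta$. The first two formulas show that along \eqref{orbit},
\[
H_\theta(s_n,t_n)=H_{\theta+1}(s_n,t_{n+1})=H_\theta(s_{n+1},t_{n+1}).
\]
Letting $n\to\infty$ gives $H_\theta(s,t)=\xi(s_c)$. Define $\psi$ by $\psi(\xi(s))=M_1(s)$. Then $S_2=\psi(H_\theta)$ on $D_2$. For fixed $t<\bar t$, both sides are continuous, non-negative and non-increasing in $s$, so the equality extends to all $s$. Letting $s\to-\infty$ gives $M_2=\psi(\eta)$. Finally \eqref{eqshear} and \eqref{moebius} give $S_3=\psi(H_{\theta+1})$ and $S_1=\psi(H_{\theta-K})$.
\end{proof}

\section{Characterizations}

\begin{thm}\label{main}
Three distinct members of $\PP$ have the same VBLS and the same marginal means if and only if they belong to one additive family \eqref{famA} or to one maximum family \eqref{famM}. Consequently:
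\begin{enumerate}[(i)]
\item every Lorenz class has one member, two members, or a continuum of members;
\item a member of $\PP$ that belongs to no additive or maximum family shares its VBLS, up to scale, with at most one other member of $\PP$;
\item three distinct members of a Lorenz class that have joint densities belong to one additive family.
\end{enumerate}
\end{thm}

\begin{proof}
Sufficiency was shown in Examples \ref{exA} and \ref{exM}. Necessity is Theorems \ref{maxcase} and \ref{addcase}, and (ii) follows at once. In either type of family, the parameters between those of two distinct members are admissible and give a continuum of distinct laws. This proves (i). A member of a maximum family with $\theta<1$ gives positive mass to a curve, which proves (iii).
\end{proof}

The alternative in (ii) cannot be removed.

\begin{thm}\label{two}
For every $n\ge2$, the two laws \eqref{pareto} with $N=N_n$ and $N=\widetilde N_n$ form a complete Lorenz class.
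\end{thm}

\begin{proof}
They lie in one class by Example \ref{exP}, and the law given by $N_n$ is the larger. If there were a third member, both would belong to one additive or maximum family. The marginal supports in an additive family reach down to zero, so it would be a maximum family. The larger of two members of such a family has $\theta<1$, and hence satisfies $S(s_c,t_c)=c$ for some $c\in(0,1)$. This would mean that $N_n(1,1)=1$. But $N_n(1,1)\ge w_1+w_{n-1}>w_n=1$ for $n\ge2$, by strict subadditivity of the sine.
\end{proof}

Example \ref{exA} gives classes with a continuum of members, and Section 6 gives classes with one member. So all three cases of Theorem \ref{main}(i) occur.

The vector-valued Zenga curve of \citet{shifnaB} has first component $(u_1-L_{12})/\{u_1(1-L_{12})\}$, and similarly for the second. It carries the same information as the VBLS, so all the results of this paper apply to it. In particular, the conditional means used in the proof of their uniqueness theorem (Theorem 5.1 there) cannot simply be omitted.

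\section{Applications}

Theorem \ref{main} is most useful for a distribution with a symmetry. The symmetry must fix any second member of the Lorenz class, or else it produces a third. This settles identification for two nonparametric models. In both, the competing distribution ranges over all of $\PP$.

\subsection{Pareto marginals}

\begin{thm}\label{paretothm}
Let $N$ be a dependence function and $p,q>1$. The Lorenz class of the law \eqref{pareto} has a continuum of members if $N=\max(s,t)$ or $N=s+t$. It has exactly two members if $N=N_n$ or $N=\widetilde N_n$ for some $n\ge2$. In all other cases the VBLS determines the law up to scale within $\PP$.
\end{thm}

\begin{proof}
The first assertion is Example \ref{exM} with $d_1=d_2=1$ and $\psi(h)=1/h$, and the second is Theorem \ref{two}. For the third, use the coordinates $s=p\log x_1$ and $t=q\log x_2$.

If the class has at least three members, the law belongs to a maximum family. If $\theta<1$ or $\psi(1)<1$, then $S(s_c,t_c)=c$ for some $c\in(0,1)$. This gives $N(1,1)=1$, and hence $N=\max(s,t)$. Otherwise $d_1=d_2=1$, $\bar F=\psi(\xi\eta)$ and $\psi$ is a power function, so $N=s+t$.

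Suppose that the class has exactly one further member $R$. For a positive integer $m$, the function $R(s/m,t/m)^m$ is the survival function of a rescaled componentwise minimum of $m$ independent copies. This operation is injective and fixes the given law. It preserves the marginals and the relations \eqref{eqshear}, replacing $\alpha(t)$ by $m\alpha(t/m)$ and $\beta(s)$ by $m\beta(s/m)$. It must therefore fix $R$. By continuity, $\alpha$ and $\beta$ are linear on $[0,\infty)$. By \eqref{eqshear}, $-\log R$ is then also convex and homogeneous on the quadrant. We may thus assume that $e^{-N}$ is the larger member, with $\alpha(t)=at$ and $\beta(s)=bs$ on $[0,\infty)$, where $a,b>0$.

By Theorem \ref{order}(iii), $N=s$ for $0\le t\le bs$, and $N=t$ for $0\le s\le at$. Since $N\ge\max(s,t)$, we have $a,b\le1$. By \eqref{eqshear}, $N\circ T=N$ on the cone $\mathcal C=\{0\le at\le s\}$, where
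\[
T(s,t)=\big(s-at,\ t+b(s-at)\big).
\]
Put $e_j=T^j(1,0)$, so that $e_1=(1,b)\in\mathcal C$. From then on, each step taken from $\mathcal C$ lowers the first coordinate by at least $ab$. So there is $n\ge1$ with $e_0,\dots,e_n\in\mathcal C$ and $e_{n+1}\notin\mathcal C$, and $e_{n+1}$ still lies in the closed quadrant. By induction, for $0\le j\le n$, we have $N=A_js+B_jt$ on the cone spanned by $e_j$ and $e_{j+1}$, where
\[
A_0=1,\quad B_0=0,\qquad B_{j+1}=B_j+aA_j,\qquad A_{j+1}=A_j-bB_{j+1}.
\]
These coefficients are non-negative because $N$ is non-decreasing. The last cone overlaps $\{s<at\}$ in an open set, so $(A_n,B_n)=(0,1)$. Write $ab=4\sin^2\omega$ with $0<\omega\le\pi/6$. The recursion has the solution
\[
A_j=\frac{\cos(2j+1)\omega}{\cos\omega},\qquad B_j=\sqrt{\frac ab}\;\frac{\sin2j\omega}{\cos\omega}.
\]
Since $A_0,\dots,A_n\ge0$ and $A_n=0$, we get $(2n+1)\omega=\pi/2$. Then $B_n=1$ gives $a=b=2\sin\omega$, and $(A_j,B_j)=(w_{n-j},w_j)$. These cones and $\{s\le at\}$ cover the quadrant, and a convex piecewise linear function is the maximum of its pieces. Hence $N=N_n$, and the other member is given by $\widetilde N_n$.
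\end{proof}

The map $T$ in this proof is conjugate to the rotation through $2\omega$. The level curves of $N_n$ are thus arcs of affinely regular polygons with $4n+2$ sides, which explains the name of the pairs.

\subsection{Weibull marginals}

\begin{thm}\label{weibull}
Let $N$ be a dependence function and $p,q>0$. The law
\[
\bar F(x_1,x_2)=\exp\{-N(x_1^p,x_2^q)\},\qquad x_1,x_2\ge0,
\]
is determined up to scale within $\PP$ by its VBLS, unless $N(y_1,y_2)=(y_1^k+y_2^k)^{1/k}$ for some $1\le k\le\infty$. In that case its Lorenz class has a continuum of members.
\end{thm}

\begin{proof}
The law belongs to $\PP$ for the same reason as \eqref{pareto}. Use the variables $y_1=x_1^p$ and $y_2=x_2^q$. The operation $\bar G(y_1,y_2)\mapsto\bar G(y_1/2,y_2/2)^2$ fixes $\bar F$ and maps its class injectively into itself. On the logarithmic scale it translates the arguments of the shear functions by $\log2$. If the class had exactly two members, $\alpha$ would be periodic. Since $\alpha(-\infty)=0$, it would vanish, a contradiction.

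If the class has at least three members, Theorem \ref{main} applies. In a maximum family, $S(s_c,t_c)=c$ at the level $c=\psi(1)$, which here lies in $(0,1)$. So $N(1,1)=1$, which is the case $k=\infty$. In an additive family, the marginals force $\xi=Ay_1^k$ and $\eta=Ay_2^k$ for some $A,k>0$. Then $N^k=y_1^k+y_2^k+\theta Ay_1^ky_2^k$. Homogeneity gives $\theta=0$, and $N\le y_1+y_2$ gives $k\ge1$.

Conversely, for $k<\infty$ take $\psi(h)=\exp(-h^{1/k})$. Condition \eqref{admiss} becomes
\[
\frac{\theta h}{1+\theta h}\le1-\frac1k+\frac{h^{1/k}}k,\qquad h>0.
\]
This holds for $0\le\theta\le1$, because $\min(1,h)$ lies between the two sides. For $k=\infty$, use Example \ref{exM} with $\xi=y_1$, $\eta=y_2$ and $\psi(h)=e^{-h}$, noting that $\exp(-e^r)$ is convex for $r\ge0$.
\end{proof}

Outside these two models we have not listed the Lorenz classes with exactly two members. The polygonal laws with $n\ge2$ have singular components. We do not know whether two members of $\PP$ with joint densities can lie in one Lorenz class without belonging to an additive family. By Theorem \ref{main}, three cannot.

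\end{document}
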